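# Sharp Worst-Case Bounds on the Mean Queue of a Single Link in Distributed Traffic Signal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backpressure signal controller of Wongpiromsarn et al. maximizes throughput when links have unlimited storage. We determine how large the mean queue on one link of a street grid can be in their model. We assume bounded flows, bounded i.i.d. arrivals, i.i.d. traffic states, an empty start and spare capacity $\epsilon$ on every link. The mean is taken from time zero up to the worst horizon.

On the square grid, the worst case over all junction data is $\Theta(\epsilon^{-3})$. It occurs with constant arrivals for which a fixed-time plan keeps every queue below 9. Replacing each queue length $q$ in the controller by $(1+q)^{\ln(1+q)}-1$ lowers the worst case to $O(\epsilon^{-1}\log(1/\epsilon))$, with no tuning and no communication. No controller that lacks the arrival rates has a better worst-case order, even if it is centralized and has unlimited memory. With known rates the order is $\epsilon^{-1}$. These results follow from bounds that hold on every street map of bounded degree.

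## I. Introduction

Adaptive traffic signals divide each cycle among competing phases in response to measured traffic. In a large city it is desirable that each junction do so on its own, from local measurements and without a forecast of demand.

Backpressure routing [2] offers one way to achieve this. It was adapted to traffic signals by Wongpiromsarn, Uthaicharoenpong, Frazzoli, Wang and Wang [1] and, for fixed turning ratios, by Varaiya [3]. In [1], each junction selects the split plan that relieves the most pressure, subject to minimum and maximum green times. The network is proved to be stable whenever some policy could serve an extra $\epsilon>0$ vehicles per slot on every link.

That proof assumes unlimited storage. The authors expect good performance on links that can hold a reasonably long queue, and they propose the controller for networks of any size. Their drift inequality, however, only bounds the sum of all $N$ queues, by $O(N/\epsilon)$. It does not say how much of this sum can collect on one link, or whether another controller could avoid such a concentration.

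Several related questions have been studied. Backpressure builds up queues along a long route [5], and Stolyar [6] found the load at which this begins in a tandem. In those examples the spare capacity per link tends to zero as the route grows. Moment bounds independent of network size were obtained for utility-maximizing allocations in [7], and for backpressure transport with a uniform surplus in [8]. Sharp results on the total queue are known for switches in heavy traffic [9], and finite-time minimax bounds on it are given in [10]. The effect of unknown service rates on the total queue is quantified in [11]. Convex pressures were introduced for roads of finite capacity in [4].

This paper determines the worst-case order of the mean queue on an individual link. For the square grid, in the model of Section III, the results are as follows.

| Controller | Worst-case mean queue on one link |
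|---|---|
| Backpressure controller of [1] | $\Theta(\epsilon^{-3})$ |
| Best controller that does not know the arrival rates | $\Theta(\epsilon^{-1}\log(1/\epsilon))$ |
| Best controller that knows the demand | $\Theta(\epsilon^{-1})$ |

The main contributions are the lower bounds in the first two rows, which to our knowledge are new. For the first, we construct a network that adds up the pressures of all junctions within distance $1/\epsilon$ of one link, and then multiplies the sum by a factor of order $1/\epsilon$. A constant fraction of the network-wide bound of [1] then sits on that link. For the second, we hide one slightly overloaded side street among many, in a network that can relieve only a small fraction of them at a time. The second row is attained by changing only the weights in the controller of [1].

The upper bounds combine known tools. General weight functions appear in [12], exponential potentials in [13], and spatially decaying weights in the theory of particle systems [14]. The importance of neighborhood growth for local algorithms was shown for max-min linear programs in [15]. Our performance measure is a per-link version of the running average used in [11], where a change of measure also provides the lower bound.

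Section II collects two elementary lemmas, and Section III states the problem. Section IV defines the controllers. Section V proves the upper and lower bounds, and Section VI evaluates them on grids and trees. Sections VII and VIII discuss their scope and the questions left open.

## II. Preliminaries

A *street map* is a connected graph $G$, finite or infinite, with degrees at most $\Delta$. Let $d$ be its graph distance and $B(o,R)$ the ball of radius $R$ about $o$. For a finite set $\mathcal J$ of vertices, $o\in\mathcal J$ and $\delta>0$, define

$$\mathrm{Vol}_o(\delta)=\sum_{v\in\mathcal J}e^{-\delta d(o,v)}.$$

The map has *polynomial growth* if there are constants $C_0,D$ with $|B(v,R)|\le C_0(1+R)^D$ for all $v$ and $R$. In that case, for $\delta\le1$,

$$\mathrm{Vol}_o(\delta)\le(1-e^{-\delta})\sum_{R\ge0}|B(o,R)|e^{-\delta R}=O(\delta^{-D}).\tag{1}$$

Fix a constant $\mu\ge1$, which will bound all flows.

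**Definition 1.** A *pressure function* is a convex, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. We write

$$\Phi(q)=\int_0^q\varphi(x)\,dx,\qquad \omega(q)=\varphi(q+2\mu)-\varphi(q).$$

**Lemma 1.** Let $q\ge0$, $x\in[0,\mu]$, $y\in[0,2\mu]$ and $0\le q'\le(q-x)^++y$. Then

$$\Phi(q')-\Phi(q)\le\varphi(q)(y-x)+3\mu\,\omega(q).$$

*Proof.* Put $k=y-\min(q,x)\in[-\mu,2\mu]$, so that $q'\le q+k$. Convexity of $\varphi$ gives $|\varphi(q+k)-\varphi(q)|\le\omega(q)$. Since $\Phi$ is increasing and convex,

$$\Phi(q')-\Phi(q)\le k\varphi(q+k)\le k\varphi(q)+2\mu\,\omega(q).$$

Now $k=y-x+(x-q)^+$. The last term is at most $\mu$ and vanishes unless $q<\mu$. When $q<\mu$, we have $\varphi(q)\le\varphi(2\mu)=\omega(0)\le\omega(q)$. ∎

The next lemma is the standard second-moment bound for identifying one of $n$ hypotheses.

**Lemma 2.** Let $P_0,P_1,\dots,P_n$ be probability measures with $P_v\ll P_0$ and $\mathbb E_0[(dP_v/dP_0)^2]\le\sqrt n$ for $1\le v\le n$. Let $Z_1,\dots,Z_n\ge0$ be random variables with $\sum_vZ_v\le1$. Then

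$$\frac1n\sum_{v=1}^n\mathbb E_vZ_v\le n^{-1/4}.$$

*Proof.* By Cauchy–Schwarz and $Z_v^2\le Z_v$, we have $\mathbb E_vZ_v\le n^{1/4}(\mathbb E_0Z_v)^{1/2}$. By concavity, the average of $(\mathbb E_0Z_v)^{1/2}$ is at most $n^{-1/2}$. ∎

## III. The Link Queue Problem

We use the model of [1], with exits made explicit and with real-valued amounts of traffic.

A *network on $G$* has a finite set $\mathcal J$ of junctions, which are vertices of $G$. Each link $a$ discharges at one junction, its *head*. It is fed by at most one junction, its *tail*, which is adjacent to the head in $G$. A link without a tail is an *entry link*. Vehicles may also be moved to an *exit*, where they disappear. Exits have queue length zero and are not counted as links.

Junction $i$ has a set $\mathcal M_i$ of movements, a finite set of phases and a finite set of traffic states. A *split plan* $S_i$ assigns fractions of the slot to the phases. These fractions sum to one and respect the minimum and maximum green times. In state $z_i$, the plan offers the flow $\xi^i_{a,b}(S_i,z_i)\ge0$ to movement $(a,b)$. This flow is continuous in $S_i$.

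We say that the network has *constant rates* if there is only one traffic state and

$$\xi^i_{a,b}(S_i)=\sum_p\alpha^{i,p}_{a,b}S_i(p),\qquad\alpha^{i,p}_{a,b}\ge0.$$

This is the flow model of [1, Sec. VI]. All our lower bounds use networks with constant rates.

Let $V_a^{out}$ and $V_a^{in}$ be the total flows offered out of and into link $a$, and let $A_a(t)$ be its exogenous arrivals. The queues satisfy $Q_a(0)=0$ and

$$Q_a(t+1)=\big(Q_a(t)-V_a^{out}(t)\big)^++I_a(t)+A_a(t),\tag{2}$$

where $I_a(t)\le V_a^{in}(t)$ is the flow actually received. If a link holds fewer vehicles than it is offered, its movements are filled in a fixed order of priority. The upper bounds do not depend on this convention.

The pairs $(\mathbf A(t),\mathbf z(t))$ are i.i.d. over slots, and $\lambda_a=\mathbb EA_a(t)$. Each junction is the head of at most $m$ links, and $A_a,V_a^{in},V_a^{out}\le\mu$. We fix $m\ge\Delta+2$ and $\mu\ge13$, which accommodates all our examples.

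**Definition 2.** The demand has *slack* $\epsilon\in(0,1]$ if some stationary randomized choice $\tilde S$ of split plans, based only on the current traffic state, satisfies

$$\mathbb E\big[V_a^{out}(\tilde S,\mathbf z)-V_a^{in}(\tilde S,\mathbf z)\big]\ge\lambda_a+\epsilon\quad\text{for every link }a.\tag{3}$$

This is the hypothesis of [1, Theorem 1], in the form supplied by [1, Corollary 1].

**Definition 3.** The *mean queue* of link $a$ is

$$\overline Q_a=\sup_{T\ge1}\frac1T\sum_{t=0}^{T-1}\mathbb EQ_a(t).$$

A controller is *rate-oblivious* if it is not given the law of the arrivals. It may know the network and $\epsilon$. It may also use all current queues and traffic states, the entire past, and independent random numbers.

**Link Queue Problem.** Given $G$, $\epsilon$ and a controller, find the supremum of $\overline Q_a$ over all networks on $G$, all demands with slack $\epsilon$ and all links $a$. We call this the controller's *worst-case mean queue*.

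## IV. Pressure-Based Traffic Signal Controllers

Let $\varphi$ be a pressure function. Under the *$\varphi$-controller*, junction $i$ selects in slot $t$ a split plan $S_i^*$ that maximizes

$$PR_i(S_i)=\sum_{(a,b)\in\mathcal M_i}\big(\varphi(Q_a(t))-\varphi(Q_b(t))\big)\,\xi^i_{a,b}(S_i,z_i(t)).$$

Ties are broken arbitrarily. The choice $\varphi(q)=q$ gives the controller of [1], which we call *backpressure*. We also consider

$$\psi(q)=(1+q)^{\ln(1+q)}-1.$$

Writing $l=\ln(1+q)$, we have $\psi''(q)=e^{l^2}(4l^2-2l+2)/(1+q)^2>0$. Hence $\psi$ is a pressure function. The $\psi$-controller uses the same measurements as backpressure and has no parameter.

Lemma 1 of [1] states that the local decisions jointly maximize a network-wide sum. The following version allows that sum to be concentrated around one junction.

**Lemma 3.** Fix $o\in\mathcal J$ and put $\delta=\epsilon/(8\mu)$. Let $w_i=e^{-\delta d(o,i)}$, and let $w_a$ be the weight of the head of link $a$. In a given slot, define

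$$F(S)=\sum_aw_a\varphi(Q_a)\big(V_a^{out}(S,\mathbf z)-V_a^{in}(S,\mathbf z)\big).$$

Then, for every choice $S$ of split plans,

$$F(S^*)\ge F(S)-\frac\epsilon4\sum_aw_a\varphi(Q_a).$$

*Proof.* Let $w_a'$ be the weight of the tail of $a$, with $w_a'=w_a$ for an entry link. Collecting terms by junction gives

$$F(S)=\sum_iw_iPR_i(S_i)+\sum_a(w_a'-w_a)\varphi(Q_a)V_a^{in}(S,\mathbf z).$$

The plan $S^*$ maximizes every term of the first sum. In the second sum, $|w_a'-w_a|\le(e^\delta-1)w_a\le2\delta w_a$, and $V_a^{in}$ differs by at most $\mu$ between $S$ and $S^*$. Since $2\delta\mu=\epsilon/4$, the claim follows. ∎

## V. Controller Performance Evaluation

### A. Upper bounds

**Theorem 1.** Suppose that the demand has slack $\epsilon$ and that

$$\kappa=\sup_{q\ge0}\Big\{3\mu\,\omega(q)-\frac\epsilon4\varphi(q)\Big\}$$

is finite. Under the $\varphi$-controller, every link $a$ with head $o$ satisfies

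$$\varphi(\overline Q_a)\le\frac{2m\kappa}{\epsilon}\,\mathrm{Vol}_o\Big(\frac{\epsilon}{8\mu}\Big).$$

*Proof.* Use the weights of Lemma 3 and let $L(t)=\sum_bw_b\Phi(Q_b(t))$. By (2) and Lemma 1,

$$L(t+1)-L(t)\le\sum_bw_b\big[\varphi(Q_b)A_b+3\mu\,\omega(Q_b)\big]-F(S^*).$$

Apply Lemma 3 with $S=\tilde S$, and take the expectation given the history $\mathcal H_t$ before slot $t$. By (3),

$$\begin{aligned}\mathbb E[L(t+1)-L(t)\mid\mathcal H_t]&\le\sum_bw_b\Big[3\mu\,\omega(Q_b)-\frac{3\epsilon}4\varphi(Q_b)\Big]\\&\le m\kappa\,\mathrm{Vol}_o(\delta)-\frac\epsilon2\varphi(Q_a(t)).\end{aligned}$$

The last step uses $w_a=1$ and $\sum_bw_b\le m\,\mathrm{Vol}_o(\delta)$. Sum over $t<T$, use $L(0)=0\le L(T)$, and apply Jensen's inequality. ∎

**Corollary 1.** Suppose that the demand has slack $\epsilon$. Let link $a$ have head $o$, and put $W=\mathrm{Vol}_o(\epsilon/(8\mu))$.

1. Under backpressure, $\overline Q_a\le12m\mu^2W/\epsilon$.
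2. For $\varphi(q)=e^{\eta q}-1$ with $\eta=\epsilon/(48\mu^2)$, we have $\overline Q_a\le48\mu^2\epsilon^{-1}\ln(1+mW)$.
3. If $G$ has polynomial growth, the $\psi$-controller gives $\overline Q_a\le C\epsilon^{-1}\ln(2/\epsilon)$. The constant $C$ depends only on $m,\mu,C_0,D$.

*Proof.* In case 1, $\omega=2\mu$ and $\kappa=6\mu^2$. In case 2, $\omega\le4\mu\eta(\varphi+1)$, so $\kappa\le\epsilon/4$.

For case 3, put $K=192\mu^2/\epsilon$ and $x_0=2K\ln K$. Suppose that $x=1+q\ge x_0$. Since $(\ln x)/x$ decreases for $x\ge e$, we have $(\ln x)/x\le1/K$ and

$$\ln^2(x+2\mu)-\ln^2x\le4\mu/K\le1.$$

Also $\psi(q)\ge1$. Therefore

$$\omega(q)\le\frac{8\mu}K(\psi(q)+1)\le\frac{16\mu}K\psi(q),$$

which says that $3\mu\,\omega(q)\le\epsilon\psi(q)/4$.

Only values with $1+q<x_0$ can thus contribute to $\kappa$, and $\kappa\le3\mu\exp(\ln^2(2x_0))$. With $H=7m\mu W/\epsilon$, Theorem 1 yields

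$$\ln^2(1+\overline Q_a)\le\ln^2(2x_0)+\ln H.$$

Taking square roots gives

$$1+\overline Q_a\le2x_0\exp\Big(\frac{\ln H}{2\ln(2x_0)}\Big).$$

By (1), $\ln H\le(D+1)\ln(1/\epsilon)+O(1)$, while $2x_0\ge192/\epsilon$. The exponential factor is therefore bounded, and $x_0=O(\epsilon^{-1}\ln(2/\epsilon))$. ∎

### B. A lower bound for backpressure

We now show that part 1 of Corollary 1 is sharp on every map, up to a constant factor and a constant in the argument of $\mathrm{Vol}$.

**Theorem 2.** Let $\epsilon\le1/6$ and $\tau\in[0,1/3]$, and let $\mathcal J=B(o,R)$ contain at least two vertices. There is a network on $\mathcal J$ with constant rates, two phases per junction, minimum green $\tau$ and maximum green $1-\tau$, together with constant arrivals of slack $\epsilon$, such that:

1. a fixed-time plan keeps every queue below 9 at all times;
2. under backpressure with any tie-breaking, an entry link $r$ at $o$ satisfies

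$$\liminf_{t\to\infty}Q_r(t)\ge\frac{\mathrm{Vol}_o(\epsilon)}{2\epsilon}.$$

*Proof.* **The network.** Take a shortest-path tree of $\mathcal J$ rooted at $o$, and write $|v|=d(o,v)$. Let $s_0\in(0,1]$ and $s_1,s_2,\ldots\in(0,4]$ be parameters, chosen below.

Each $v\ne o$ has a link $y_v$ to its parent and an entry link $f_v$, which receives 8 vehicles per slot. The root has the entry link $r$, which receives $8+\epsilon$ vehicles per slot. There are no other arrivals.

Describe the split plan at $v$ by

$$u_v=\frac{S_v(p_2)-\tau}{1-2\tau}\in[0,1],$$

where $p_2$ is the second phase. The offered flows are:

| Movement at junction $v$ | Offered flow |
|---|---|
| $y_c\to$ exit, for each child $c$ | $8-2u_v$ |
| $f_v\to y_v$, with priority ($v\ne o$) | $8-s_{\lvert v\rvert}u_v$ |
| $f_v\to$ exit ($v\ne o$) | $5$ |
| $r\to$ exit ($v=o$) | $8+s_0u_o$ |

As $S_v(p_2)$ ranges over $[0,1]$, the value $u_v$ stays in $[-1,2]$. All the flows are affine and nonnegative on that interval, so the network has constant rates.

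**Slack.** Suppose that numbers $\bar u_j\in[0,1]$ satisfy

$$s_0\bar u_0=2\epsilon,\qquad s_j\bar u_j=2\bar u_{j-1}+\epsilon\quad(j\ge1).\tag{4}$$

The fixed plan $u_v=\bar u_{|v|}$ gives slack $\epsilon$ on $r$ and on each $y_v$, and slack at least 1 on each $f_v$. Under this plan, every link discharges in each slot everything it received in the previous slot. This gives part 1.

**Dynamics under backpressure.** For $t\ge1$, each $f_v$ holds exactly 8 vehicles, so $y_v$ receives its full offered inflow. Write $x_v=Q_{y_v}$ for $v\ne o$, and $x_o=Q_r$. Then

$$x_v(t+1)\ge x_v(t)+b_v(t)-s_{|v|}u_v(t)\qquad(t\ge1),\tag{5}$$

where $b_o=\epsilon$ and $b_v=2u_{\mathrm{parent}(v)}$ for $v\ne o$.

The pressure relief at $v$ is affine in $u_v$, with slope

$$s_{|v|}(x_v-\theta_v)-2\sum_{c\text{ child of }v}x_c.$$

Here $\theta_o=0$, and $\theta_v=8$ for $v\ne o$. Consequently,

$$u_v(t)=0\quad\text{whenever}\quad x_v(t)<\theta_v+\frac2{s_{|v|}}\sum_cx_c(t).\tag{6}$$

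Fix any sequence of tie-breaking decisions. The run is then deterministic, and Corollary 1 shows that $\ell_v=\liminf_tx_v(t)$ is finite for every $v$.

If $\sum_tb_v(t)=\infty$, then (5) and the finiteness of $\ell_v$ force $\sum_tu_v(t)=\infty$. Since $b_o=\epsilon$, induction from the root gives $\sum_tb_v(t)=\infty$ for every $v$.

Now fix $v$ and any number $h<\theta_v+(2/s_{|v|})\sum_c\ell_c$. For all large $t$, (6) gives $u_v(t)=0$ whenever $x_v(t)<h$. By (5) and the divergence of $\sum_tb_v(t)$, the queue reaches $h$ at some such time. Afterwards it cannot decrease while below $h$, and it loses at most $s_{|v|}$ in any slot. It therefore stays at or above $h-s_{|v|}$. Letting $h$ increase, we obtain

$$\ell_v\ge\theta_v-s_{|v|}+\frac2{s_{|v|}}\sum_c\ell_c.$$

We have $\theta_v-s_{|v|}\ge4$ for $v\ne o$, and $s_0\le1$. Expanding the recursion gives

$$\ell_o\ge4\sum_{v\ne o}\ \prod_{j=0}^{|v|-1}\frac2{s_j}\ -1.\tag{7}$$

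**Choice of parameters.** Take $s_0=4\epsilon$ and $s_j=2+2\epsilon$ for $j\ge1$. Then $\bar u_j=1/2$ solves (4), and the product in (7) is at least $e^{-\epsilon|v|}/(2\epsilon)$.

Put $Y=\mathrm{Vol}_o(\epsilon)-1$. The root has a neighbor, so $Y\ge e^{-\epsilon}\ge5/6$. Hence

$$\ell_o\ge\frac{2Y}\epsilon-1\ge\frac{1+Y}{2\epsilon}.\qquad∎$$

In particular, if $R\le1/\epsilon$, the queue on $r$ alone is $\Omega(|\mathcal J|/\epsilon)$. This is the order of the bound that the proof in [1] gives for the whole network.

### C. A lower bound for all rate-oblivious controllers

Part 2 of Corollary 1 replaces the volume by its logarithm. The next theorem shows that a logarithm cannot be avoided without knowledge of the demand.

**Theorem 3.** Let $\epsilon\le1/16$ and $R\le1/(4\epsilon)$, and suppose that $\mathcal J=B(o,R)$ has $n\ge256$ vertices. There is a network on $\mathcal J$ with constant rates and no green-time limits, together with $n$ demands of slack $\epsilon$, with the following property. For every rate-oblivious controller, some link $a$ under one of these demands satisfies

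$$\overline Q_a\ge\frac{\ln n}{1536\,\epsilon}.$$

*Proof.* **The network.** Put $\gamma=8\epsilon$ and take a shortest-path tree rooted at $o$. Each $v\ne o$ has a *trunk link* $y_v$ to its parent, and $y_o$ denotes an exit. Every junction $v$ has two entry links, a *side street* $g_v$ and a *feeder* $f_v$.

Junction $v$ has a rest phase, a relief phase, and one phase $p_c$ for each child $c$. Let $h_v$ be the share of the relief phase. The offered flows are:

| Movement at junction $v$ | Offered flow |
|---|---|
| $g_v\to$ exit | $1+\gamma h_v$ |
| $f_v\to y_v$, with priority | $h_v$ |
| $f_v\to$ exit | $2$ |
| $y_c\to$ exit, with priority | $1$ |
| $y_c\to y_v$ | $S_v(p_c)$ |

The exits named in the table are distinct from $y_o$. Thus a small amount of extra service for a side street sends a much larger amount of traffic into the trunk.

In each slot, every feeder receives 1 vehicle and every trunk link receives $1-\epsilon$ exogenous vehicles. The side streets independently receive 0 or 2 vehicles. Under the reference law $P_0$, they all have mean $1-\epsilon$. Under the demand $P_v$, the mean at $g_v$ alone is raised to $1-\epsilon+\gamma$.

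**Slack.** Under $P_v$, run the relief phase at $v$. At each strict ancestor of $v$, run the phase of the child that leads to $v$. Run the rest phase everywhere else.

Trunk links between $v$ and $o$ then have $V^{out}=2$ and $V^{in}=1$. The other trunk links have $V^{out}=1$ and $V^{in}=0$. Every trunk link and side street has slack $\epsilon$, and every feeder has slack at least 1.

**Relief is needed.** Fix a controller and put $H_v(t)=\sum_{s=1}^{t-1}h_v(s)$. No vehicle moves in slot 0. By (2),

$$\mathbb E_vQ_{g_v}(t)\ge(\gamma-\epsilon)t-\gamma\,\mathbb E_vH_v(t)\ge\gamma\Big(\frac{3t}4-\mathbb E_vH_v(t)\Big).\tag{8}$$

**Relief loads the trunk.** From slot 1 on, every feeder holds exactly one vehicle. Hence $H_v(t)$ is the amount actually moved from $f_v$ to $y_v$ before time $t$. Label this traffic with $v$.

Labels do not affect the dynamics. We may therefore assume that the exit movement of a trunk link first removes the $1-\epsilon$ exogenous vehicles of the preceding slot. It then removes at most $\epsilon$ labeled traffic per slot. Different labels on a link are served proportionally.

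Let $X_v(t)$ be the amount with label $v$ that has reached $y_o$ before time $t$. Let $\Pi_v$ be the set of trunk links between $v$ and $o$, so that $|\Pi_v|\le R$. Conservation of traffic and $\epsilon R\le1/4$ give

$$H_v(t)\le X_v(t)+\frac t4+\sum_{a\in\Pi_v}Q_a(t).\tag{9}$$

At most one vehicle enters $y_o$ per slot, so $\sum_vX_v(t)\le t$.

**The overloaded street cannot be found quickly.** The variables $X_v(t)$ are functions of the controller's random numbers and of the side-street arrivals in the first $t$ slots. These functions are the same under every demand. On this sample space,

$$\mathbb E_0\Big[\Big(\frac{dP_v}{dP_0}\Big)^2\Big]=\Big(1+\frac{\gamma^2}{1-\epsilon^2}\Big)^t\le e^{2\gamma^2t}.$$

Put $T_0=\lfloor(\ln n)/(4\gamma^2)\rfloor$. Since $\gamma\le1$ and $n\ge256$, we have $T_0\ge1$ and $T_0\ge(\ln n)/(8\gamma^2)$. For $1\le t\le T_0$, Lemma 2 applies with $Z_v=X_v(t)/t$ and gives

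$$\frac1n\sum_v\mathbb E_vX_v(t)\le n^{-1/4}t\le\frac t4.\tag{10}$$

Combining (8), (9) and (10), we obtain

$$\frac1n\sum_v\mathbb E_v\Big[Q_{g_v}(t)+\gamma\sum_{a\in\Pi_v}Q_a(t)\Big]\ge\frac{\gamma t}4\qquad(0\le t\le T_0).\tag{11}$$

Let $M$ be the largest mean queue over all links and all $n$ demands. Averaging (11) over $t=0,\dots,T_0$ gives $(1+\gamma R)M\ge\gamma T_0/8$. Since $\gamma R\le2$,

$$M\ge\frac{\ln n}{192\,\gamma}=\frac{\ln n}{1536\,\epsilon}.\qquad∎$$

## VI. Examples

### A. Arterials and grids

**Theorem 4.** Let $G$ be an infinite street map of polynomial growth. As $\epsilon\to0$, with constants depending only on $G,m,\mu$, the following hold.

1. If $G=\mathbb Z^D$, the worst-case mean queue of backpressure is $\Theta(\epsilon^{-D-1})$.
2. The best worst-case mean queue among rate-oblivious controllers is $\Theta(\epsilon^{-1}\log(1/\epsilon))$. The $\psi$-controller attains this order.
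3. The best worst-case mean queue among controllers that know the laws of the arrivals and traffic states is $\Theta(\epsilon^{-1})$.

*Proof.* For part 1, the upper bound follows from Corollary 1 and (1). For the lower bound, apply Theorem 2 with $R=\lceil1/\epsilon\rceil$. Then $\mathrm{Vol}_o(\epsilon)\ge e^{-2}|B(o,R)|=\Omega(\epsilon^{-D})$.

For part 2, the upper bound is part 3 of Corollary 1. Since $G$ is infinite and connected, a ball of radius $\lfloor1/(4\epsilon)\rfloor$ has at least $1/(4\epsilon)$ vertices. Theorem 3 gives the lower bound.

For part 3, run the policy $\tilde S$ of (3). Lemma 1 with $\varphi(q)=q$ bounds the expected increment of $Q_a^2/2$ by $6\mu^2-\epsilon\,\mathbb EQ_a$. Thus $\overline Q_a\le6\mu^2/\epsilon$.

Conversely, take one link with offered outflow 1 and with arrivals in $\{0,2\}$ of mean $1-\epsilon$. Then $(Q-1)^+$ is a reflected simple random walk. Its limiting law is geometric with mean $(1-\epsilon)/(2\epsilon)$. ∎

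The worst case of backpressure is therefore $\Theta(\epsilon^{-2})$ on an arterial and $\Theta(\epsilon^{-3})$ on the square grid.

### B. Trees

Let $G$ be a complete binary tree of depth $R\ge1$ with $n$ vertices. Since $R\le\log_2n$, Theorem 2 gives a queue of at least $n^{1-3\epsilon/2}/(2\epsilon)$ under backpressure.

At depth $R=\lfloor1/(4\epsilon)\rfloor$, Theorems 2 and 3 and Corollary 1 again determine the orders. The worst-case mean queue of backpressure is $\Theta(n/\epsilon)$, which is exponential in $1/\epsilon$. The best rate-oblivious controller achieves $\Theta(\epsilon^{-2})$.

### C. Integer flow rates

Some flow rates in Section V differ from one another by only $O(\epsilon)$. On the grid this can be avoided by using a chain of junctions, each of which doubles the effect of the next.

**Proposition 1.** On $\mathbb Z^2$, the lower bounds in parts 1 and 2 of Theorem 4 hold for networks with constant rates, no green-time limits, at most three phases per junction, and all rates $\alpha^{i,p}_{a,b}$ in $\{0,1,\dots,9\}$.

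*Proof.* **Backpressure.** In the proof of Theorem 2, take $\tau=0$, $k=\lfloor\log_2(1/(6\epsilon))\rfloor$ and $l=\lfloor1/\epsilon\rfloor$. Put $s_j=1$ for $j\le k$. For $j>k$, put $s_j=4$ if $l$ divides $j-k$, and $s_j=2$ otherwise.

We check that the solution of (4) stays in $[0,1]$. For $j\le k$, it is $\bar u_j=(3\cdot2^j-1)\epsilon\le1/2$. Starting from a value at most $1/2$, the next $l-1$ steps each add $\epsilon/2$, so the value stays at most $1-\epsilon/2$. The following step has $s_j=4$ and returns it to at most $1/2$.

For $|v|>k$, the product in (7) is at least

$$2^{k+1}2^{-|v|/l}\ge\frac{e^{-\epsilon|v|}}{6\epsilon}.$$

There are $\Omega(\epsilon^{-2})$ vertices with $k<|v|\le\lceil1/\epsilon\rceil$. Hence $\ell_o=\Omega(\epsilon^{-3})$.

**Rate-oblivious controllers.** In the proof of Theorem 3, use as the tree a horizontal path of $n=R+1$ junctions, where $R=\lfloor1/(4\epsilon)\rfloor$. Choose $k$ so that $\gamma=2^{-k}\in[8\epsilon,16\epsilon)$.

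Above each trunk junction $v$, take a vertical path $v=v_k,v_{k-1},\dots,v_0$. For $j<k$, junction $v_j$ has two phases, with shares $1-u_j$ and $u_j$. Put $u_k=h_v$. Move the side street $g_v$ to $v_0$ and give it offered outflow $1+u_0$.

For $1\le j\le k$, add a link $e_j$ from $v_j$ to $v_{j-1}$ with the following data:

- It receives $1-\epsilon$ exogenous vehicles per slot.
- It discharges to an exit with offered flow $2-2u_{j-1}$.
- It is fed, with priority and with offered flow $1-u_j$, by a new feeder at $v_j$. This feeder receives one vehicle per slot and also has an exit movement of rate 2.

Under $P_v$, take $u_j=2^j\gamma$ in the chain of $v$, and $u_j=0$ in all other chains. With the trunk phases chosen as before, every link has slack at least $\epsilon$.

Now fix a controller and put $U_j(t)=\sum_{s=1}^{t-1}u_j(s)$ in the chain of $v$. By (2),

$$\mathbb E_vQ_{g_v}(t)\ge(\gamma-\epsilon)t-\mathbb E_vU_0(t),\qquad Q_{e_j}(t)\ge2U_{j-1}(t)-U_j(t)-\epsilon t.$$

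Multiply the $j$th inequality by $2^{-j}$ and add. The terms in $U_0,\dots,U_{k-1}$ cancel, leaving

$$\mathbb E_v\Big[Q_{g_v}(t)+\sum_{j=1}^k2^{-j}Q_{e_j}(t)\Big]\ge(\gamma-2\epsilon)t-\gamma\,\mathbb E_vH_v(t).$$

Since $\gamma-2\epsilon\ge3\gamma/4$, this replaces (8). Inequalities (9) and (10) are unchanged. We obtain $(2+\gamma R)M\ge\gamma T_0/8$ with $\gamma R\le4$, so $M=\Omega(\epsilon^{-1}\log(1/\epsilon))$. ∎

## VII. Discussion

The bounds quantify three features of the controller of [1].

1. **Network size.** On a grid with fixed slack, each mean queue is bounded however large the network is. Under backpressure, the worst case nevertheless grows in proportion to the number of junctions within distance $1/\epsilon$.
2. **Distributed operation.** On infinite maps of polynomial growth, communication and memory improve the best rate-oblivious worst case by at most a constant factor.
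3. **Unknown demand.** On those maps, doing without the arrival rates costs a factor of order $\log(1/\epsilon)$.

The two lower bounds describe different time scales. The queue in Theorem 2 is permanent, but it forms slowly, because link $r$ gains at most $\epsilon$ vehicles per slot after the first. Theorem 3 concerns a horizon of order $\epsilon^{-2}\log n$. It does not exclude a smaller long-run average for a controller that eventually learns a fixed demand.

Both constructions use the fact that, in the model of [1], the split plan influences where vehicles go. We make no claim for models with fixed turning ratios such as [3]. The results also concern worst-case junction data, and the constants have not been optimized. They do not predict the queues of a particular city.

## VIII. Conclusions and Future Work

In the model of [1] on a square grid with slack $\epsilon$, the worst-case mean queue of backpressure is $\Theta(\epsilon^{-3})$. A change of weights reduces it to $\Theta(\epsilon^{-1}\log(1/\epsilon))$, and no rate-oblivious controller improves on that order.

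On maps of superpolynomial growth and radius much larger than $1/\epsilon$, Theorem 3 and Corollary 1 need not match, and the optimal order remains open. It would also be useful to find the corresponding orders for Markov traffic states and for fixed turning ratios.
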